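# Sparsification of Bipartite-Like Clusters Beyond the Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of vertex sets forms a bipartite-like cluster if a noticeable fraction of its volume comes from edges running between the two sets. We ask how the number of edges needed to preserve such clusters depends on this fraction. We prove that every weighted graph, directed or undirected, has a reweighted subgraph with $O(\varepsilon^{-2}\,n\,\tau^{-1}\log(2/\tau))$ edges that preserves every cluster of strength at least $\tau$ within a factor of $1\pm\varepsilon$, and creates no spurious ones. Spectral sparsification gives $\tau^{-2}$ in place of $\tau^{-1}\log(2/\tau)$. Our subgraph is computable in polynomial time, keeps all degrees, and is also a spectral sparsifier. Its size is optimal, even among arbitrary data structures. We also show that $\Theta(\varepsilon^{-2}nk\log k)$ edges are necessary and sufficient to preserve the degrees and the first $k$ dual Cheeger constants of an unweighted graph.

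## 1 Introduction

Many clustering tasks look for two vertex sets that are densely connected to each other, such as the origins and destinations of a migration pattern. For a weighted digraph $G=(V,E,w)$ on $n$ vertices and $A,B\subseteq V$, the *strength* of this connection is

$$\overline\phi_G(A,B)\triangleq\frac{2\,w_G(A,B)}{\mathrm{vol}_G(A,B)},\qquad \mathrm{vol}_G(A,B)\triangleq\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B),$$

where $w_G(A,B)$ is the weight of the edges from $A$ to $B$, and $0/0=0$. An undirected graph is treated as a digraph that contains each edge in both directions. The $k$-way dual Cheeger constant is

$$\bar\rho_G(k)\triangleq\max_{(A_1,B_1),\ldots,(A_k,B_k)}\ \min_{1\le i\le k}\overline\phi_G(A_i,B_i),$$

where the $2k$ sets are pairwise disjoint.

Das, De and Sun (2025) showed that sampling edges according to degrees retains a constant fraction of $\bar\rho_G(k)$, provided that the clusters are strong. They assume $k=O(1)$ and $\bar\rho_G(k)\ge1/\log n$ for undirected graphs, and $\bar\rho_G(k)=1-o(1/k)$ for directed ones. However, weak clusters are unavoidable when $k$ is large: even a complete bipartite graph has $\bar\rho_G(k)\le 1/k$. This raises the following question.

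> *How many edges does it cost to preserve weak bipartite-like clusters? In particular, how many edges are needed to preserve $\bar\rho_G(k)$ when nothing is assumed about its value?*

**Our Results.** Let $\varepsilon,\tau\in(0,1]$. We call a reweighted subgraph $G^*$ of $G$ an *$(\varepsilon,\tau)$-sparsifier* if it has the same weighted in- and out-degrees as $G$, and every $A,B\subseteq V$ satisfy

$$\big|\overline\phi_{G^*}(A,B)-\overline\phi\big|\le\varepsilon\cdot\min\big\{\max\{\overline\phi,\tau\},\ 1-\overline\phi\big\},\qquad\text{where }\overline\phi=\overline\phi_G(A,B).$$

Thus pairs of strength at least $\tau$ keep their cut values up to a factor of $1\pm\varepsilon$, and weaker pairs stay below $(1+\varepsilon)\tau$. The bipartiteness ratio, or flow ratio, $1-\overline\phi$ of every pair is also preserved.

**Theorem 1 (Result for all clusters).** *Every weighted graph, directed or undirected, has an $(\varepsilon,\tau)$-sparsifier with*

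$$O\!\left(\frac{n\log(2/\tau)}{\varepsilon^2\,\tau}\right)$$

*edges. It can be computed with high probability in polynomial time.*

Our second result determines the cost of preserving the dual Cheeger constants.

**Theorem 2 (Result for dual Cheeger constants).** *Let $k\ge2$. Every unweighted graph, directed or undirected, has a degree-preserving reweighted subgraph with $O(\varepsilon^{-2}nk\log k)$ edges that preserves $\bar\rho(1),\ldots,\bar\rho(k)$ within a factor of $1\pm\varepsilon$. For small $\varepsilon$ and $n\ge\mathrm{poly}(k/\varepsilon)$, the complete bipartite graph requires $\Omega(\varepsilon^{-2}nk\log k)$ edges, even to preserve only the degrees and $\bar\rho(k)$.*

Finally, representations other than subgraphs cannot do better. An *$(\varepsilon,\tau)$-sketch* is a data structure that, with probability at least $1/2$, estimates all the values $w_G(A,B)$ simultaneously with error at most $\varepsilon\,(w_G(A,B)+\tau\,\mathrm{vol}_G(A,B))$.

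**Theorem 3 (Result for data structures).** *Let $\varepsilon,\tau$ be below a sufficiently small constant, let $d=\varepsilon^{-2}\tau^{-1}\ln(1/\tau)$, and let $n\ge d^2$. The optimal size of an $(\varepsilon,\tau)$-sketch for unweighted graphs on $2n$ vertices is $\Theta(nd\log n)$ bits.*

To put these bounds in context, consider what spectral sparsification gives. Applying the theorem of Batson, Spielman and Srivastava (2012) to the semi-double cover of $G$ preserves $\overline\phi$ up to an additive $O(\eta)$ with $O(n/\eta^2)$ edges. This yields $O(\varepsilon^{-2}n\tau^{-2})$ edges for the strength guarantee of Theorem 1, which to our knowledge was the best known bound linear in $n$. The corresponding bound for Theorem 2 is $O(\varepsilon^{-2}nk^2)$.

The quadratic loss is inherent in the spectral guarantee. Give the edges of $K_{n,n}$ weight $1-\eta$, and add weight $\eta k$ on $k$ disjoint copies of $K_{n/k,n/k}$. This changes the Laplacian by a factor of $1\pm\eta$, but raises $\bar\rho(k)$ to at least $(1-\eta)/k+\eta$. A spectral argument therefore needs $\eta=O(\varepsilon/k)$.

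Our proof rests on a counting fact. In a graph of maximum degree $D$, few connected sets have minimum internal degree $\sigma D$: they can be described with $O(\log(2/\sigma))$ bits per vertex, however large $D$ and $n$ are. We decompose an arbitrary set into its cores and control every layer at its own cost. Unlike the algorithms of Das, De and Sun, ours is offline and does not run in nearly-linear time.

**Related Work.** The spectral theory of bipartite-like clusters was developed by Trevisan (2012) and Liu (2015), among others. Macgregor and Sun (2021) studied the directed version through the semi-double cover. The sampling scheme of Das, De and Sun builds on that of Sun and Zanetti (2019). Some threshold $\tau$ is needed, because preserving every $w(A,B)$ multiplicatively requires every edge (Filtser and Krauthgamer, 2017).

Additive sparsifiers (Bansal, Svensson and Trevisan, 2019), singular value sparsifiers (Ahmadinejad et al., 2023) and linear-size degree-preserving sparsifiers (Lau, Wang and Zhou, 2025) all control $\overline\phi$. Their error bounds do not shrink as $\overline\phi\to0$. Relative approximations of range spaces (Har-Peled and Sharir, 2011) have a threshold like ours, but it refers to the total weight and so ignores clusters of small volume.

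For complete graphs, it is classical that random sparse graphs connect pairs of sets better than eigenvalues can certify (Wigderson and Zuckerman, 1999). Matching degree lower bounds for dispersers and extractors are due to Radhakrishnan and Ta-Shma (2000). Theorem 1 extends this phenomenon from the complete graph to every graph.

We borrow several techniques.

- Sparsification by repeated partial colouring is due to Reis and Rothvoss (2020). The colouring step is that of Rothvoss (2017), as extended by Reis and Rothvoss (2023).
- A Gaussian measure bound for the spectral constraint was proved by Jambulapati, Reis and Tian (2024). We derive the case we need from Kyng, Luh and Song (2020).
- Restricting attention to connected sets, and checking only the small ones, goes back to Bilu and Linial (2006). Our use of cores resembles the strength decomposition of Benczúr and Karger (1996).
- Lemma 5 uses a weak form of the spanning tree bounds of Alon (1990) and Kostochka (1995).
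- Theorem 3 follows the counting strategy of Carlson et al. (2019).

## 2 Preliminaries

**Notation.** Graphs have no self-loops or parallel edges. Let $H$ be an undirected weighted graph and $S$ a vertex set. We write $E_H(S)$ for the set of edges with both endpoints in $S$, and $w_H(S)$ for their total weight. The weighted degree of $u$ is $\deg(u)$, and $\mathrm{vol}_H(S)=\sum_{u\in S}\deg(u)$.

The Laplacian is $L_H=\sum_ew_eb_eb_e^\intercal$, where $b_{\{u,v\}}=\mathbf 1_u-\mathbf 1_v$. The normalised Laplacian is $\mathcal L_H$, and $\mathcal J_H=2I-\mathcal L_H$. We write $X\approx_\eta Y$ if $(1-\eta)Y\preceq X\preceq(1+\eta)Y$. The standard Gaussian measure is denoted by $\gamma$. For $\tau\in(0,1]$ and $D>0$, let

$$\eta(\tau,D)\triangleq\sqrt{\frac{\ln(\mathrm e/\tau)}{\tau D}}.$$

**Semi-double cover.** The semi-double cover $H$ of a digraph $G$ has two vertices $v_1,v_2$ for each $v\in V$, and an edge $\{u_1,v_2\}$ of weight $w(u,v)$ for each edge $(u,v)$. For $S=\{u_1:u\in A\}\cup\{v_2:v\in B\}$ we have

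$$w_H(S)=w_G(A,B),\qquad \mathrm{vol}_H(S)=\mathrm{vol}_G(A,B),\qquad \mathbf 1_S^\intercal L_H\mathbf 1_S=\big(1-\overline\phi_G(A,B)\big)\mathrm{vol}_H(S).\tag{2.1}$$

Reweighted subgraphs of $H$ correspond to reweighted subgraphs of $G$.

**Cores.** In an unweighted graph, the *$r$-core* $U_r$ of a vertex set $U$ is what remains after repeatedly deleting from $U$ a vertex with fewer than $r$ remaining neighbours. It is the largest subset of $U$ that induces minimum degree at least $r$. Hence

$$|E(U)\setminus E(U_r)|\le r|U|,\qquad |U_r|\le\min\{|U|,\ 2|E(U)|/r\}.\tag{2.2}$$

## 3 Proof of Theorem 1

We prove a stronger statement, in which one subgraph serves all thresholds at once.

**Theorem 4 (Formal Statement of Theorem 1).** *There is a randomised polynomial-time algorithm that, given a weighted digraph $G$ and $d\ge1$, with probability at least $1-n^{-2}$ computes a reweighted subgraph $G^*$ with $O(nd)$ edges and the same degrees, such that the following hold for all $A,B\subseteq V$, with $\overline\phi=\overline\phi_G(A,B)$:*

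1. *$|\overline\phi_{G^*}(A,B)-\overline\phi|\le\eta(\tau,d)\cdot\max\{\overline\phi,\tau\}$ for every $\tau\in(0,1]$ with $\eta(\tau,d)\le1$;*
2. *$|\overline\phi_{G^*}(A,B)-\overline\phi|\le(1-\overline\phi)/\sqrt d$.*

*If $G$ is undirected, then so is $G^*$, and moreover $\mathcal L_{G^*}\approx_{1/\sqrt d}\mathcal L_G$ and $\mathcal J_{G^*}\approx_{1/\sqrt d}\mathcal J_G$.*

Theorem 1 is the case $d=\varepsilon^{-2}\tau^{-1}\ln(\mathrm e/\tau)$. Choosing instead $\tau=\max\{\overline\phi,\ln(\mathrm ed)/d\}$ separately for each pair gives the threshold-free bound

$$\big|\overline\phi_{G^*}(A,B)-\overline\phi\big|\le\max\left\{\sqrt{\frac{\overline\phi\,\ln(\mathrm e/\overline\phi)}{d}},\ \frac{\ln(\mathrm ed)}{d}\right\}.$$

**Algorithm.** Let $H$ be the semi-double cover of $G$, and let $N=2n$. Let $C_0$ be a large constant, and let $\delta$ be the constant of Lemma 7 below. While the current graph $H$ has $m>C_0Nd$ edges, set $D=\lfloor m/(4N)\rfloor$ and perform the following round.

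*Step 1: select the light edges.* Let $z_e=\sqrt{w_e}\,L_H^{-1/2}b_e$, using the pseudo-inverse. Then $\sum_ez_ez_e^\intercal\preceq I$ and $\sum_e\|z_e\|^2\le N$. Call $e=\{u,v\}$ *light* if

$$w_e\le\min\{\deg(u),\deg(v)\}/D\qquad\text{and}\qquad\|z_e\|^2\le1/D.$$

Each condition excludes at most $ND\le m/4$ edges, so there are $M\ge m/2$ light edges.

*Step 2: split the vertices.* A light edge has *class* $c\in\mathbb Z$ if $a_e\triangleq w_e/2^c\in(1/2,1]$. For each $u$ and $c$, divide the $m_{u,c}$ light edges of class $c$ at $u$ into $\lceil m_{u,c}/D\rceil$ groups of size at most $D$. Let $\Gamma$ be the unweighted graph whose vertices are the groups, and in which each light edge joins the two groups containing it. Then $\Gamma$ is simple, has at most $2M$ vertices, and has maximum degree at most $D$.

*Step 3: list the tests.* A *test* is a pair $(T,r)$, where $r\in\{1,2,4,\ldots\}$ and $\Gamma[T]$ is connected with minimum degree at least $r$. In particular $r\le D$ and $|T|\ge2$. Define its *mass* and its *shell* by

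$$\pi(T,r)\triangleq\Big(\frac r{22D}\Big)^{|T|},\qquad F(T,r)\triangleq E_\Gamma(T)\setminus E_\Gamma(T_{2r}).$$

A vector $x\in\mathbb R^M$ *passes* the test if

$$\Big|\sum_{e\in F(T,r)}a_ex_e\Big|\le|T|\sqrt{12\,r\ln(22D/r)}.\tag{3.1}$$

List the tests of mass at least $N^{-7}$, as described after Lemma 5.

*Step 4: project.* Let $K$ be the set of vectors that pass the listed tests and lie in

$$K_0\triangleq\Big\{x\in\mathbb R^M:\Big\|\sum_{e\text{ light}}x_ez_ez_e^\intercal\Big\|\le\frac4{\sqrt D}\Big\}.$$

Let $W$ be the subspace of vectors with $\sum_{e\ni u,\ e\text{ light}}w_ex_e=0$ for every vertex $u$ of $H$. Draw a standard Gaussian vector $g\in\mathbb R^M$, and let $x$ be the point of $K\cap W\cap[-\delta,\delta]^M$ closest to $g$.

*Step 5: reweight.* Let $y$ be whichever of $x/\delta$ and $-x/\delta$ has more coordinates equal to $-1$. Give each light edge the weight $w_e(1+y_e)$, and delete the edges of weight zero.

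Step 4 is a convex program of polynomial size. As is customary, we ignore the exponentially small numerical error in solving it.

**Counting the tests.** One random process both counts the tests and finds them.

**Lemma 5.** *Given a vertex $v$ of $\Gamma$ and an integer $s$, one can sample in polynomial time a random vertex set that equals $T$ with probability at least $\pi(T,r)$, for every test $(T,r)$ with $v\in T$ and $|T|=s$. Consequently, for each $r$ there are at most $(22D/r)^s$ such tests.*

*Proof.* We first show that $\Gamma[T]$ has at least $(r/(2\mathrm e))^s$ spanning trees. Fix an ordering of $T$, and let $\beta_u$ be the number of neighbours of $u$ in $T$ that precede it. Let every vertex choose either nothing or one edge to an earlier neighbour. Different choices give different forests, so $\Gamma[T]$ contains at least $\prod_u(1+\beta_u)$ forests.

Suppose $u$ has $t\ge r$ neighbours in $T$. Under a uniformly random ordering, $1+\beta_u$ is uniform on $\{1,\ldots,t+1\}$, so

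$$\mathbf E\ln(1+\beta_u)=\frac{\ln\big((t+1)!\big)}{t+1}\ge\ln\frac r{\mathrm e}.$$

Hence there are at least $(r/\mathrm e)^s$ forests. Each forest extends to a spanning tree, and each spanning tree contains at most $2^s$ forests. This proves the claim.

Now choose uniformly one of the at most $4^s$ rooted plane trees with $s$ nodes. Map its root to $v$, and map every other node to a uniformly random neighbour of its parent's image. Output the set of images. Each spanning tree of $\Gamma[T]$ arises as the image of the tree with probability at least $(4D)^{-s}$, and these events are disjoint. So the output is $T$ with probability at least $(r/(8\mathrm eD))^s\ge\pi(T,r)$. The count follows because the output probabilities sum to at most one. ∎

Summing over $v$, $r$ and $s$, we obtain

$$\sum_{(T,r)}\pi(T,r)^2\le2M\sum_{r\in\{1,2,4,\ldots\},\,r\le D}\ \sum_{s\ge2}\Big(\frac r{22D}\Big)^s\le\frac M{150}.\tag{3.2}$$

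Since $M\le N^2$, at most $N^{16}$ tests have mass at least $N^{-7}$, and each of them has $|T|\le3\ln N$. In Step 3 we run the sampler $N^8$ times for every $v$ and every $s\le3\ln N$, and record the tests of this mass that it finds. The list is complete with probability at least $1-N^{16}\mathrm e^{-N}$.

**From tests to arbitrary sets.** Passing all the tests controls every vertex set, at every scale.

**Lemma 6.** *If $x$ passes every test, then for every vertex set $U$ of $\Gamma$ and every $\tau\in(0,1]$,*

$$\Big|\sum_{e\in E_\Gamma(U)}a_ex_e\Big|=O\big(\eta(\tau,D)\big)\cdot\big(|E_\Gamma(U)|+\tau D|U|\big).$$

*Proof.* Let $r$ range over the powers of two in $[1,D]$. The sets $E_\Gamma(U_r)\setminus E_\Gamma(U_{2r})$ partition $E_\Gamma(U)$. Each connected component $T$ of $\Gamma[U_r]$ gives a test $(T,r)$ with $T_{2r}=T\cap U_{2r}$, so the shells of these tests partition $E_\Gamma(U_r)\setminus E_\Gamma(U_{2r})$. With $f(r)=r\ln(22D/r)$, inequalities (3.1) and (2.2) give

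$$\Big|\sum_{e\in E_\Gamma(U)}a_ex_e\Big|\le\sum_r|U_r|\sqrt{12f(r)}\le|U|\sum_{r\le\tau D}\sqrt{12f(r)}+2|E_\Gamma(U)|\sum_{r>\tau D}\sqrt{\frac{12\ln(22/\tau)}r}.$$

On $(0,D]$ the function $f$ is increasing and satisfies $f(r/2)\le\frac23f(r)$. Hence the first sum on the right is $O(\sqrt{f(\tau D)})=O(\eta(\tau,D)\,\tau D)$. The second sum is geometric and is $O(\eta(\tau,D))$. ∎

**Analysis of one round.** We use the following form of the partial colouring theorem of Rothvoss (2017) and Reis and Rothvoss (2023). We need the colouring to be a projection of a Gaussian vector, so we include a proof in Appendix B.

**Lemma 7.** *There are absolute constants $\delta,\alpha\in(0,1)$ with the following property. Let $K\subseteq\mathbb R^M$ be closed, convex and symmetric with $\gamma(K)\ge4^{-M}$, and let $W$ be a subspace of dimension at least $M/2$. With probability at least $1-2\mathrm e^{-\delta^2M/4}$, the point of $K\cap W\cap[-\delta,\delta]^M$ closest to a standard Gaussian vector has at least $\alpha M$ coordinates equal to $\pm\delta$.*

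**Lemma 8.** *There is an absolute constant $C_1$ such that, for every sufficiently large $C_0$, a round produces with probability at least $1-N^{-4}$ a graph $H'$ satisfying the following:*

*(a) $H'$ has the same degrees as $H$, and at most $(1-\alpha/4)m$ edges;*

*(b) $L_{H'}\approx_{C_1/\sqrt D}L_H$;*

*(c) $|w_{H'}(S)-w_H(S)|\le C_1\,\eta(\tau,D)\,\big(w_H(S)+\tau\,\mathrm{vol}_H(S)\big)$ for all $S$ and all $\tau\in(0,1]$.*

*Proof.* A round takes place only if $C_0N<m\le N^2$, so we may assume that $N$ and $M/N$ are large.

We first bound $\gamma(K)$. For $p\in[-1,1]^M$, apply Lemma 15 to independent signs with means $p_e$. Its parameter satisfies $\sigma^2\le\|\sum_{e\text{ light}}\|z_e\|^2z_ez_e^\intercal\|\le1/D$, so $p\in\xi+K_0$ for some $\xi\in\{\pm1\}^M$. Thus $2^M$ translates of $K_0$ cover $[-1,1]^M$, and Lemma 13(1) gives

$$\gamma(K_0)\ge2^{-M}\gamma([-1,1]^M)\ge3^{-M}.$$

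By (2.2), the coefficient vector in (3.1) has squared norm at most $2r|T|$. By Lemma 12, a standard Gaussian vector therefore fails the test $(T,r)$ with probability at most

$$2\exp\big(-3|T|\ln(22D/r)\big)=2\pi(T,r)^3.\tag{3.3}$$

Each test defines a symmetric slab, and $1-2\pi^3\ge\mathrm e^{-\pi^2}$ for $\pi\le 22^{-2}$. Lemma 13(2) and (3.2) now give $\gamma(K)\ge3^{-M}\mathrm e^{-M/150}\ge4^{-M}$.

Since $\dim W\ge M-N\ge M/2$, Lemma 7 applies. When its conclusion holds, Step 5 deletes at least $\alpha M/2\ge\alpha m/4$ edges. The new weights are nonnegative, and the degrees are unchanged because $y\in W$. This proves (a). Statement (b) follows from $\delta y\in K_0$.

Next we show that $x$ also passes the unlisted tests. Condition on the list. Projection onto a symmetric closed convex set is odd and $1$-Lipschitz. Hence, for any fixed vector $a$, the quantity $\langle a,x\rangle$ is an $\|a\|$-Lipschitz function of $g$ with mean zero. By Lemma 12, the bound (3.3) holds for $x$ as well. By (3.2), the probability that $x$ fails some test of mass below $N^{-7}$ is at most $2N^{-7}M/150\le N^{-5}$.

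The failure probabilities of the listing, of Lemma 7 and of this step add up to at most $N^{-4}$. We may therefore assume that $x$ passes every test.

To prove (c), let $S^{(c)}$ be the set of class-$c$ groups belonging to vertices of $S$. The light class-$c$ edges inside $S$ are exactly $E_\Gamma(S^{(c)})$. By Lemma 6,

$$|w_{H'}(S)-w_H(S)|\le\frac1\delta\sum_c2^c\Big|\sum_{e\in E_\Gamma(S^{(c)})}a_ex_e\Big|=O\big(\eta(\tau,D)\big)\sum_c2^c\Big(|E_\Gamma(S^{(c)})|+\tau D|S^{(c)}|\Big).$$

We have $\sum_c2^c|E_\Gamma(S^{(c)})|\le2w_H(S)$. If $m_{u,c}>0$, then lightness gives $2^c<2\deg(u)/D$. Therefore

$$\sum_c2^cD\Big\lceil\frac{m_{u,c}}D\Big\rceil\le\sum_c2^cm_{u,c}+D\sum_{c:\,m_{u,c}>0}2^c\le6\deg(u).$$

Summing over $u\in S$ gives $\sum_c2^cD|S^{(c)}|\le6\,\mathrm{vol}_H(S)$, and (c) follows. ∎

**Proof of Theorem 4.** Every successful round deletes an edge, so with probability at least $1-N^{-2}$ all the rounds satisfy Lemma 8. Write $H$ for the initial graph and $H^*$ for the final one, which has at most $C_0Nd$ edges.

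Let $m_t$ and $D_t$ be the parameters of round $t$. We have $D_t\ge m_t/(8N)$, and the values $m_t>C_0Nd$ decrease geometrically. For large $C_0$ this gives

$$\sum_t\frac{C_1}{\sqrt{D_t}}\le\frac1{8\sqrt d}.\tag{3.4}$$

By Lemma 8(b), we get $L_{H^*}\approx_{1/\sqrt d}L_H$. The degrees are unchanged, so statement 2 follows from (2.1).

Now fix $S$, and $\tau$ with $\eta(\tau,d)\le1$. By Lemma 8(c), round $t$ changes $w(S)+\tau\,\mathrm{vol}(S)$ by a factor within $1\pm C_1\eta(\tau,D_t)$. By (3.4), these relative errors sum to at most $\eta(\tau,d)/8$. Since $\mathrm{vol}(S)$ never changes,

$$|w_{H^*}(S)-w_H(S)|\le\tfrac14\,\eta(\tau,d)\big(w_H(S)+\tau\,\mathrm{vol}_H(S)\big).$$

By (2.1), the strength changes by at most $\frac14\eta(\tau,d)(\overline\phi+2\tau)$. This proves statement 1.

Finally, suppose that $G$ is undirected, and let $G'$ be the digraph just constructed. Give $\{u,v\}$ the weight $(w_{G'}(u,v)+w_{G'}(v,u))/2$ in $G^*$. The degrees are unchanged, and $\overline\phi_{G^*}(A,B)$ is the average of $\overline\phi_{G'}(A,B)$ and $\overline\phi_{G'}(B,A)$. So both statements still hold. Evaluating $L_{H^*}\approx_{1/\sqrt d}L_H$ on vectors of the form $(h,h)$ and $(h,-h)$ gives the claims for $\mathcal L$ and $\mathcal J$. ∎

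## 4 Proof of Theorem 2

In this section $K_{n,n}$ has sides $V_L$ and $V_R$, and is either undirected or directed from $V_L$ to $V_R$.

**Theorem 9 (Formal Statement of Theorem 2).** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.*

1. *For every unweighted graph $G$ and $\varepsilon\in(0,1]$, one can compute in randomised polynomial time a reweighted subgraph with the same degrees and $O(\varepsilon^{-2}nk\log k)$ edges that preserves both $\bar\rho(j)$ and $1-\bar\rho(j)$ within a factor of $1\pm\varepsilon$, for all $j\le k$.*
2. *Let $d\ge10k\ln k$ be an integer and let $n\ge Cd^{12}$. If $G^*$ is a reweighted subgraph of $K_{n,n}$ with at most $nd$ edges and all weighted degrees in $[n/2,2n]$, then*
$$\bar\rho_{G^*}(k)\ge\frac1k\left(1+c\sqrt{\frac{k\ln k}d}\right),\qquad\text{whereas}\qquad\bar\rho_{K_{n,n}}(k)\le\frac1k.$$

For small $\varepsilon$, the lower bound of Theorem 2 follows by taking $d=\lfloor c^2k\ln k/(2\varepsilon^2)\rfloor$.

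**The upper bound.** An unweighted graph is either sparse already or has $k$ clusters of strength $\Omega(1/k)$.

**Lemma 10.** *An unweighted digraph with $m\ge400nk$ edges has $\bar\rho(k)\ge1/(32k)$.*

*Proof.* Place every vertex independently in one of $A_1,B_1,\ldots,A_{2k},B_{2k}$, each with probability $q=1/(4k)$. Then $Y=w(A_i,B_i)$ has mean $mq^2$. The indicators of two distinct edges are positively correlated only if the edges share their tail or their head. Hence $\mathbf{Var}[Y]\le mq^2+2nmq^3$. Since $m\le n^2$ forces $k\le n$, Chebyshev's inequality gives

$$\mathbf P[Y<mq^2/2]\le\frac{64k^2+32nk}m\le\frac14.$$

By Markov's inequality, $\mathrm{vol}(A_i,B_i)>8mq$ with probability at most $1/4$. So each of the $2k$ pairs has strength at least $q/8$ with probability at least $1/2$, and some outcome contains $k$ such pairs. ∎

*Proof of Theorem 9(1).* If $m<400nk$, return $G$. Otherwise return an $(\varepsilon,\tau)$-sparsifier $G^*$ with $\tau=1/(32k)$. For $j\le k$ we have $\bar\rho_G(j)\ge\tau$ by Lemma 10.

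The optimal $j$ pairs of $G$ show that $\bar\rho_{G^*}(j)\ge(1-\varepsilon)\bar\rho_G(j)$. Conversely, any $j$ disjoint pairs include one of strength at most $\bar\rho_G(j)$ in $G$, and its strength in $G^*$ is at most $(1+\varepsilon)\bar\rho_G(j)$. The claim for $1-\bar\rho(j)$ holds because $1-\overline\phi$ is preserved for every pair. ∎

**The lower bound.** We colour $V_L$ at random, and let each vertex of $V_R$ join the colour to which it is most heavily connected. The next lemma measures what a vertex with few neighbours gains from this choice.

**Lemma 11.** *Let $k\ge2$, $d\ge10k\ln k$, and $\theta=\sqrt{\frac k{2d}\big(3+\frac{\ln k}9\big)}$. Colour at most $2d$ items, with nonnegative weights of sum $s$, independently and uniformly with $k$ colours. The expected weight of the heaviest colour is at least $(1+c_0\theta)s/k$, where $c_0>0$ is an absolute constant.*

*Proof.* Pad with items of weight zero, so that there are exactly $2d$ items. The expectation is a convex and symmetric function of the weights, so it is smallest when they are all equal.

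In that case, since $\theta\le1/2$, Lemma 16 shows that a given colour has weight at least $(1+\theta)s/k$ with probability at least $\mathrm e^{-27}/k$. Multinomial counts are negatively associated, so some colour has this weight with probability at least $c_0\triangleq 1-\exp(-\mathrm e^{-27})$. The heaviest colour always has weight at least $s/k$, and the lemma follows. ∎

*Proof of Theorem 9(2).* Suppose a pair in $K_{n,n}$ occupies fractions $a$ and $b$ of the two sides. Its strength is at most $2ab/(a+b)\le(a+b)/2$. The strengths of disjoint pairs therefore sum to at most one, so $\bar\rho_{K_{n,n}}(k)\le1/k$.

Scale $G^*$ so that its degrees lie in $[1/2,2]$, and let $\omega\in[n/2,2n]$ be its total weight. Call $u\in V_L$ *busy* if it has more than $\sqrt n$ neighbours. There are at most $d\sqrt n$ busy vertices. Let $w_0$ be the weights obtained by deleting their edges, which removes total weight at most $2d\sqrt n$.

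Partition $V_L$ into $A_1,\ldots,A_k$ by a uniformly random colouring. Put each $v\in V_R$ into a set $B_i$ for which $w_0(A_i,v)$ is largest, breaking ties by an independent random ordering of the colours. Define

$$Y_i=w_0(A_i,B_i),\qquad Z_i=\mathrm{vol}_{G^*}(A_i,B_i).$$

By symmetry, $\mathbf E[Z_i]=2\omega/k$. At least $n/2$ vertices of $V_R$ have at most $2d$ neighbours, and their degrees sum to at least $n/4\ge\omega/8$. Apply Lemma 11 to these vertices. Every other vertex sends at least a $1/k$ fraction of its $w_0$-weight to its chosen colour. Using symmetry again,

$$\mathbf E[Y_i]\ge\frac\omega{k^2}\Big(1+\frac{c_0\theta}8\Big)-O(d\sqrt n).$$

Recolouring a non-busy vertex with $t$ neighbours changes $Y_i$ and $Z_i$ by $O(1+t)$. Recolouring a busy vertex, or changing one tie-breaking order, changes them by $O(1)$. The values $t^2$ over non-busy vertices sum to at most $dn^{3/2}$. By the Efron–Stein inequality, $Y_i$ and $Z_i$ have variance $O(dn^{3/2})$.

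By Chebyshev's inequality, in some outcome all $2k$ variables lie within $O(\sqrt{kd}\,n^{3/4})$ of their means. Since $\theta\ge\sqrt{k/d}$, $k\le d$ and $n\ge Cd^{12}$, all the error terms are $O(C^{-1/4}\theta\omega/k^2)$. For large $C$, every $i$ then satisfies

$$\overline\phi_{G^*}(A_i,B_i)\ge\frac{2Y_i}{Z_i}\ge\frac1k\Big(1+\frac{c_0\theta}{16}\Big).$$

As $\theta\ge\sqrt{k\ln k/(18d)}$, this completes the proof. ∎

## 5 Proof of Theorem 3

For the upper bound, store an $(\varepsilon,\tau)$-sparsifier with its weights rounded to multiples of $n^{-4}$. The weights are at most $2n$, so each of the $O(nd)$ edges takes $O(\log n)$ bits. Rounding changes any answer by $O(n^{-2})$, which is below $\varepsilon\tau\,\mathrm{vol}_G(A,B)/2$ whenever the volume is nonzero.

For the lower bound, we construct many graphs such that no two can share a sketch. The graphs are bipartite with sides $V_L,V_R$ of size $n$, and may be read as undirected or as directed from $V_L$ to $V_R$. Put

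$$\theta=100\varepsilon,\qquad \ell=\Big\lfloor\frac{\ln(1/\tau)}{18\,\theta^2\tau}\Big\rfloor=\Theta(d),\qquad q=\lfloor n/\ell\rfloor\ge\lfloor\sqrt n\rfloor.$$

For small $\varepsilon$ and $\tau$ we have $\theta\le1/2$ and $\theta^2\tau\ell/4\ge3$.

**The family of graphs.** Fix $\ell$ disjoint blocks of size $q$ in $V_L$. Consider the graphs in which every $v\in V_R$ has exactly one neighbour in each block, and no others. These correspond to words of length $n\ell$ over $q$ symbols. A Hamming ball of radius $n\ell/2$ contains at most $2^{n\ell}q^{n\ell/2}$ words. A greedy choice therefore gives a family $\mathcal G$ of at least $2^{-n\ell}q^{n\ell/2}$ graphs with pairwise distance at least $n\ell/2$.

**Separating two graphs.** Let $G\ne G'$ belong to $\mathcal G$. For at least $n/3$ vertices $v\in V_R$, the neighbours of $v$ in the two graphs differ in $t_v\ge\ell/4$ blocks.

Include each vertex of $V_L$ in $A$ independently with probability $\tau$. For each such $v$, let $X_v$, $Y_v$ and $Z_v$ count its neighbours in $A$ that occur only in $G$, only in $G'$, and in both graphs, respectively. These three variables are independent. Put $v$ into $B$ if

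$$X_v\ge(1+\theta)\tau t_v,\qquad Y_v\le(1-\theta)\tau t_v,\qquad Z_v\le2\tau\ell.$$

By Lemma 16 and Markov's inequality, this happens with probability at least $\frac12\mathrm e^{-18\theta^2\tau\ell}\ge\tau/2$. Hence $\mathbf E|B|\ge\tau n/6$.

The volumes of $A$ in $G$ and $G'$ have expected sum $2\tau n\ell<13\ell\,\mathbf E|B|$. Fix an outcome in which their sum is less than $13\ell|B|$. Then $z\triangleq\tau\ell|B|$ is positive. Writing $w=w_G(A,B)$ and $w'=w_{G'}(A,B)$, we have

$$w-w'\ge\theta z/2=50\varepsilon z,\qquad w'\le3z,\qquad\tau\big(\mathrm{vol}_G(A,B)+\mathrm{vol}_{G'}(A,B)\big)\le15z.$$

If one estimate were valid for both graphs, then

$$w-w'\le\varepsilon(w+w'+15z)\le\varepsilon(w-w')+21\varepsilon z.$$

This gives $w-w'\le42\varepsilon z$, a contradiction.

By averaging, some fixed choice of the sketch's randomness succeeds on at least half of $\mathcal G$. These graphs have distinct sketches, so the sketch needs $\Omega(\log|\mathcal G|)=\Omega(nd\log n)$ bits. ∎

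## References

- Ahmadinejad, A., Peebles, J., Pyne, E., Sidford, A., and Vadhan, S. Singular value approximation and sparsifying random walks on directed graphs. *FOCS*, 2023.
- Alon, N. The number of spanning trees in regular graphs. *Random Structures & Algorithms*, 1990.
- Bansal, N., Svensson, O., and Trevisan, L. New notions and constructions of sparsification for graphs and hypergraphs. *FOCS*, 2019.
- Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Benczúr, A. and Karger, D. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.
- Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- Carlson, C., Kolla, A., Srivastava, N., and Trevisan, L. Optimal lower bounds for sketching graph cuts. *SODA*, 2019.
- Das, J., De, S., and Sun, H. Online sparsification of bipartite-like clusters in graphs. *ICML*, 2025. arXiv:2508.05437.
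- Filtser, A. and Krauthgamer, R. Sparsification of two-variable valued constraint satisfaction problems. *SIAM J. Discrete Math.*, 2017.
- Har-Peled, S. and Sharir, M. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 2011.
- Jambulapati, A., Reis, V., and Tian, K. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.
- Klein, P. and Young, N. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- Kostochka, A. The number of spanning trees in graphs with a given degree sequence. *Random Structures & Algorithms*, 1995.
- Kyng, R., Luh, K., and Song, Z. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.
- Lau, L. C., Wang, R., and Zhou, H. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.
- Liu, S. Multi-way dual Cheeger constants and spectral bounds of graphs. *Adv. Math.*, 2015.
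- Macgregor, P. and Sun, H. Local algorithms for finding densely connected clusters. *ICML*, 2021.
- Radhakrishnan, J. and Ta-Shma, A. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.
- Reis, V. and Rothvoss, T. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- Reis, V. and Rothvoss, T. Vector balancing in Lebesgue spaces. *Random Structures & Algorithms*, 2023.
- Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.
- Sun, H. and Zanetti, L. Distributed graph clustering and sparsification. *ACM Trans. Parallel Comput.*, 2019.
- Trevisan, L. Max cut and the smallest eigenvalue. *SIAM J. Comput.*, 2012.
- Wigderson, A. and Zuckerman, D. Expanders that beat the eigenvalue bound: explicit construction and applications. *Combinatorica*, 1999.

## Appendix A: Useful Inequalities

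Throughout, $g$ is a standard Gaussian vector.

**Lemma 12 (Gaussian concentration).** *If $f$ is $\lambda$-Lipschitz and $t\ge0$, then each of $\mathbf P[f(g)\ge\mathbf Ef(g)+t]$ and $\mathbf P[f(g)\le\mathbf Ef(g)-t]$ is at most $\mathrm e^{-t^2/(2\lambda^2)}$.*

**Lemma 13 (Anderson; Šidák and Khatri; Prékopa).** *Let $P$ be closed, convex and symmetric.*

1. *$\gamma(y+P)\le\gamma(P)$ for every vector $y$.*
2. *$\gamma(P\cap Q)\ge\gamma(P)\gamma(Q)$ for every slab $Q=\{x:|\langle a,x\rangle|\le t\}$.*
3. *$\gamma_W(P\cap W)\ge\gamma(P)$ for every subspace $W$, where $\gamma_W$ is the standard Gaussian measure on $W$.*

**Lemma 14 (Urysohn's inequality).** *Among convex bodies $P\subset\mathbb R^t$ of a given volume, a ball minimises $\mathbf E\max_{y\in P}\langle g,y\rangle$. In particular, this expectation is $\Omega(t\cdot\mathrm{Vol}(P)^{1/t})$.*

**Lemma 15 (Kyng, Luh and Song, 2020).** *Let $\xi_i$ be independent real random variables with finite support, let $z_i$ be vectors, and let $\sigma^2=\|\sum_i\mathbf{Var}[\xi_i](z_iz_i^\intercal)^2\|$. Then some outcome satisfies $\|\sum_i(\xi_i-\mathbf E\xi_i)z_iz_i^\intercal\|\le4\sigma$.*

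**Lemma 16 (Klein and Young, 2015).** *Let $X\sim\mathrm{Bin}(t,p)$, where $p,\theta\in(0,1/2]$ and $\theta^2pt\ge3$. Then each of $\mathbf P[X\ge(1+\theta)pt]$ and $\mathbf P[X\le(1-\theta)pt]$ is at least $\mathrm e^{-9\theta^2pt}$.*

## Appendix B: Omitted Detail from Section 3

*Proof of Lemma 7.* We first find an absolute constant $\delta$ such that every closed, convex and symmetric $P$ with $\gamma(P)\ge5^{-M}$ satisfies

$$\mathbf E\,\mathrm{dist}(g,P\cap W)\le(1-4\delta)\sqrt M.\tag{B.1}$$

Let $P'$ be the intersection of $P\cap W$ with the centred ball of radius $4\sqrt M$. By Lemmas 12 and 13(3),

$$\gamma_W(P')\ge5^{-M}-\mathrm e^{-9M/2}\ge10^{-M}.$$

The Gaussian density is at most one, so the volume of $P'$ in $W$ is at least $100^{-\dim W}$. By Lemma 14, $\mathbf E\max_{y\in P'}\langle g,y\rangle\ge c_1M$ for an absolute constant $c_1\in(0,1)$. If $y$ is a maximiser and $t=c_1/16$, then $ty\in P\cap W$. Therefore

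$$\mathbf E\,\mathrm{dist}(g,P\cap W)^2\le M-2tc_1M+16t^2M=(1-c_1^2/16)M.$$

This proves (B.1) with $\delta=c_1^2/128$.

Choose an absolute constant $\alpha>0$ so small that $(\delta/2)^\alpha\ge4/5$ and, for every $M$, at most $\mathrm e^{\delta^2M/4}$ subsets of $\{1,\ldots,M\}$ have size at most $\alpha M$. For such a subset $I$, let

$$K_I=\{x\in K:|x_i|\le\delta\text{ for all }i\in I\}.$$

By Lemma 13(2), $\gamma(K_I)\ge4^{-M}(\delta/2)^{\alpha M}\ge5^{-M}$. By (B.1), Lemma 12 and a union bound, with probability at least $1-\mathrm e^{-\delta^2M/4}$ we have

$$\mathrm{dist}(g,K_I\cap W)\le(1-3\delta)\sqrt M\qquad\text{for all }|I|\le\alpha M.\tag{B.2}$$

The standard lower tail bound for the chi-squared distribution gives $\|g\|>(1-2\delta)\sqrt M$ with probability at least $1-\mathrm e^{-\delta^2M}$. Assume that both events occur.

Let $x$ be the closest point in the statement, and let $I=\{i:|x_i|=\delta\}$. Removing inactive constraints does not change the minimiser of a convex program, so $x$ is also the point of $K_I\cap W$ closest to $g$. On the other hand,

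$$\|g-x\|\ge\|g\|-\delta\sqrt M>(1-3\delta)\sqrt M.$$

By (B.2), we conclude that $|I|>\alpha M$. ∎
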